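\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pen}{\operatorname{pen}}

\title{\textbf{Partial Least Squares as implicit trace norm regularization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify a penalized criterion that Partial Least Squares (PLS) nearly minimizes. For every data set, every number of responses and every number of components, the SIMPLS estimator has at most $\sqrt5$ times the trace norm of any coefficient matrix that fits the data as well. The constant $\sqrt5$ is optimal. With one response the comparison is with ridge regression, and the optimal constant is $2$. The proofs rest on an isometry that maps the PLS weights to step functions. The same tool gives an oracle inequality for the mean square error, with a data-driven number of components and a universal constant. It shows that SIMPLS adapts both to the spectrum of the design and to a low rank of the coefficient matrix. When the eigenvalues decay polynomially, we find the exact order of the gain from treating the responses together.
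\end{abstract}

\begin{center}
{\bf\small Keywords}

\medskip
Partial Least Squares, SIMPLS, multivariate regression, shrinkage, trace norm, gradient flow, oracle inequality.
\end{center}

\section{Introduction}

PLS regresses one or several responses on a few latent components, chosen for their covariance with the responses. It is a standard tool when the covariates are numerous or collinear. With one response, it is least squares over a Krylov subspace \cite{HE88}, that is, the conjugate gradient method. With $q\geq2$ responses, one of its two usual forms is de Jong's SIMPLS \cite{SIMPLS}, which we study here.

PLS is defined by an algorithm, so it is not clear what kind of regularization it performs. For one response, Frank and Friedman \cite{FF93} observed that it behaves much like ridge regression, and de Jong \cite{JONG95} and Goutis \cite{GOU96} proved that it is shorter than the least squares estimator. Blaz\`ere, Gamboa and Loubes \cite{BGL} derived this and other classical properties from the residual polynomials. They also explained why the mean square error is hard to evaluate. Risk bounds have since been obtained in \cite{CGM,HR,HRS}, following earlier work in inverse problems and kernel regression \cite{NEM,BK}. All these results concern one response. With several responses, the PLS subspace is no longer a Krylov subspace and the scalar polynomials are not available. The statistical theory that we know of is then asymptotic and assumes a latent variable or envelope model \cite{CK,CHS}.

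We show that PLS regularizes the trace norm $\|\cdot\|_*$, the sum of the singular values. Stop SIMPLS when the covariance that it maximizes falls below a level $\tau$, and call the result $\hat B$. Then, without any assumption on the data,
$$\|Y-X\hat B\|^2+\tau\|\hat B\|_*\ \leq\ \min_B\left\{\|Y-XB\|^2+\sqrt5\,\tau\|B\|_*\right\}.$$
The trace norm is the usual convex penalty for low rank regression \cite{YELM}. One may therefore expect SIMPLS to share information between the responses. We prove that it does, and we measure by how much.

The paper is organized as follows. Section \ref{s:frame} fixes the notation. Section \ref{s:step} represents the PLS weights as step functions, which take the place of the polynomials of \cite{BGL}. Section \ref{s:shrink} proves the inequality above and the optimality of its constant. Section \ref{s:flow} shows that SIMPLS follows the gradient flow, with constants that do not depend on $q$. Section \ref{s:mse} gives the oracle inequality for the mean square error and the exact rate for low rank coefficients.

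\section{Framework}
\label{s:frame}

\subsection{The regression model}

We observe
$$Y=XB^*+E,$$
where $X$ is a fixed $(n,p)$ matrix of rank $d\geq1$, $Y$ and $E$ are $(n,q)$ matrices, and $B^*$ is an unknown $(p,q)$ matrix. The sizes $n,p,q$ are arbitrary. The model is needed only in Section \ref{s:mse}. Everything before it holds for any two matrices $X$ and $Y$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, $\|\cdot\|_{\op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. We set
$$A=X^TX,\qquad S=X^TY,\qquad R(B)=\|Y-XB\|^2,$$
and call $R(B)$ the empirical risk of $B$.

\subsection{Singular values of the design matrix}

Let $\lambda_1\geq\dots\geq\lambda_d>0$ be the non-zero eigenvalues of $XX^T$, with orthonormal eigenvectors $u_1,\dots,u_d$. Put $\lambda_{d+1}=0$.

\medskip\noindent\textbf{Notation.} The signal is $F=XB^*$. For $0\leq m\leq d$, let $U_m$ be the orthogonal projector onto the span of $u_1,\dots,u_m$, and let
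$$\xi_m=\|U_mE\|,\qquad \eta_m=\|X^T(I-U_m)E\|_{\op},\qquad \Lambda_m=\sum_{i>m}\lambda_i+q\lambda_{m+1}.$$

\section{Connections between PLS and step functions}
\label{s:step}

\subsection{The SIMPLS estimator}

Start from $S_0=S$ and $\W_0=\{0\}$. As long as $S_{j-1}\neq0$, step $j$ is as follows.
\begin{itemize}
\item Let $s_j=\|S_{j-1}\|_{\op}$ and let $c_j\in\R^q$ be an associated unit right singular vector. Ties are broken by any fixed measurable rule.
\item Set $w_j=S_{j-1}c_j$ and $\W_j=\operatorname{span}(w_1,\dots,w_j)$.
\item Obtain $S_j$ by projecting the columns of $S$ orthogonally onto $(A\W_j)^\perp$.
\end{itemize}
This is the algorithm of \cite{SIMPLS}, up to the normalization of the weights $w_j$. The number $s_j$ is the largest covariance $(Xw)^T(Yc)$ over unit vectors $w,c$ such that $Xw$ is orthogonal to the previous components.

The estimator $\hat B_k$ minimizes $R$ over the matrices with columns in $\W_k$. Thus $X\hat B_k=\Pi_kY$, where $\Pi_k$ is the orthogonal projector onto $X\W_k$. We denote the last step by $K$, and set $\W=\W_K$, $s_0=\infty$, $s_{K+1}=0$ and
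$$x_j=s_j^2=|w_j|^2,\qquad a_j=\frac{|w_j|^2}{|Xw_j|^2},\qquad k(\tau)=\#\{j\geq1:\ s_j\geq\tau\}\quad(\tau>0).$$

\begin{lem}
\label{l:basic}\
\begin{enumerate}
\item The vectors $Xw_j$ are non-zero and orthogonal, $K\leq d$, and $s_1\geq s_2\geq\dots\geq s_K$.
\item $S^Tw_j=x_jc_j$ and $w_i^Tw_j=\min(x_i,x_j)\,c_i^Tc_j$.
\item The space $\W$ contains the columns of $S$, and $A\W=\W$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The vector $w_j$ is non-zero, lies in the range of $A$ and is orthogonal to $A\W_{j-1}$. The matrices $S_j$ are projections of $S$ onto decreasing subspaces, so their norms decrease.

2. We have $S^Tw_j=S_{j-1}^TS_{j-1}c_j=x_jc_j$. For $i\leq j$, the vector $w_i-Sc_i$ lies in $A\W_{i-1}$, so it is orthogonal to $w_j$. Hence $w_i^Tw_j=c_i^TS^Tw_j=x_jc_i^Tc_j$.

3. Since $S_K=0$, the columns of $S$ lie in $A\W$. So does each $w_j\in Sc_j+A\W_{j-1}$. Thus $\W\subset A\W$, and the dimensions force equality.
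\end{proof}

When $q=1$, the relation $w_j\in Sc_j+A\W_{j-1}$ shows that $\W_k$ is spanned by $S,AS,\dots,A^{k-1}S$. We then recover the estimator studied in \cite{BGL}.

\subsection{The step function representation}

The second point of Lemma \ref{l:basic} says that the weights have the same Gram matrix as the functions $\one_{(0,x_j)}c_j$. This proves the following statement, on which the whole paper rests.

\begin{prop}
There is a linear isometry $J$ from $\W$ into $L^2((0,\infty),\R^q)$ such that $Jw_j=\one_{(0,x_j)}c_j$. In particular,
\begin{equation}
\label{e:J}
w_j^Tf=c_j^T\int_0^{x_j}Jf(x)\,dx\qquad\text{for all }f\in\W.
\end{equation}
\end{prop}

For $q=1$, the Gram identity is a rescaled form of a relation between conjugate directions due to Hestenes and Stiefel \cite{HS52}, and $J$ is related to the description of a Jacobi matrix as a Stieltjes string \cite{KK}. What matters here is that the representation survives for every $q$.

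Any matrix with columns in $\W$ can be written uniquely as
\begin{equation}
\label{e:coord}
B=\sum_{j=1}^K a_jw_j\gamma_j^T,\qquad \gamma_j=\frac{B^TAw_j}{x_j}\in\R^q.
\end{equation}
We call the $\gamma_j$ its coordinates. By Lemma \ref{l:basic},
\begin{equation}
\label{e:R}
\|XB\|^2=\sum_ja_jx_j|\gamma_j|^2,\qquad R(B)=\|Y\|^2+\sum_ja_jx_j\left(|\gamma_j|^2-2c_j^T\gamma_j\right).
\end{equation}
Therefore
\begin{equation}
\label{e:Bk}
\hat B_k=\sum_{j\leq k}a_jw_jc_j^T,\qquad R(\hat B_k)=\|Y\|^2-\sum_{j\leq k}a_jx_j.
\end{equation}
By the third point of Lemma \ref{l:basic}, projecting the columns of an arbitrary $B$ onto $\W$ leaves $\langle S,B\rangle$ unchanged and does not increase $\|XB\|$. Hence it does not increase $R(B)$. In particular, $\hat B_K$ is a least squares estimator.

\subsection{Other properties of the weights}

The following quantities measure how far the algorithm has gone:
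$$P_k=\sum_{j\leq k}a_jc_jc_j^T,\qquad \rho_k=\|P_k\|_{\op},\qquad T_k=\operatorname{tr}P_k=\sum_{j\leq k}a_j.$$
By \eqref{e:Bk}, for every $v\in\R^q$,
\begin{equation}
\label{e:flat}
J(\hat B_kv)=P_kv\quad\text{on }(0,x_k).
\end{equation}

\begin{lem}
\label{l:other}
Let $1\leq k\leq K$ and $M_k=\sum_{j\leq k}(a_j/x_j)w_jw_j^T$.
\begin{enumerate}
\item $\|M_k\|_{\op}\leq\rho_k$.
\item For any matrix $Z$ with $n$ rows, $\|\Pi_kZ\|^2\leq\min\left(\rho_k\|X^TZ\|^2,\ T_k\|X^TZ\|_{\op}^2\right)$.
\item $\|\hat B_k\|_*\geq s_kT_k$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Write $M_k=LL^T$, where $L$ has columns $\sqrt{a_j/x_j}\,w_j$. The matrix with columns $\sqrt{a_j}\,c_j$ has operator norm $\sqrt{\rho_k}$. So, for $z\in\R^k$,
$$|J(Lz)(x)|^2=\Big|\sum_{j\leq k:\,x_j>x}\sqrt{a_j}\,c_j\,\frac{z_j}{\sqrt{x_j}}\Big|^2\leq\rho_k\sum_{j\leq k:\,x_j>x}\frac{z_j^2}{x_j}.$$
Integrating in $x$ gives $|Lz|^2\leq\rho_k|z|^2$.

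2. This follows from $\Pi_k=XM_kX^T$, the first point and $\operatorname{tr}M_k=T_k$.

3. By \eqref{e:flat}, $|\hat B_kv|\geq s_k|P_kv|$ for all $v$. So the singular values of $\hat B_k$ dominate those of $s_kP_k$.
\end{proof}

\section{Global shrinkage}
\label{s:shrink}

The shrinkage theorem of \cite{JONG95,GOU96}, proved again in \cite[Section 5]{BGL}, bounds the PLS estimator by the least squares estimator. Under strong collinearity the latter is very large, and the bound says little. In this section we compare PLS with the \emph{smallest} matrix that has the same fit.

\subsection{Main result}

\begin{theorem}
\label{t:main}
Let $0\leq k\leq K$, and let $\tau>0$ satisfy $s_{k+1}\leq\tau\leq s_k$. For every $(p,q)$ matrix $B$,
\begin{equation}
\label{e:main}
R(\hat B_k)+\tau\|\hat B_k\|_*\leq R(B)+\sqrt5\,\tau\|B\|_*.
\end{equation}
In particular, for every $k$,
\begin{equation}
\label{e:pareto}
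\|\hat B_k\|_*\leq\sqrt5\,\min\left\{\|B\|_*:\ R(B)\leq R(\hat B_k)\right\}.
\end{equation}
\end{theorem}

The left side of \eqref{e:main} is convex in the estimator, and $\tau=s_{k+1}$ is allowed for both $k$ and $k+1$ when $k<K$. So \eqref{e:pareto} also holds at every point of the polygonal line through $\hat B_0,\dots,\hat B_K$. Along this line, $R$ takes all values between $R(0)$ and its minimum. One run of SIMPLS therefore recovers the whole trade-off between fit and trace norm, within a factor $\sqrt5$ in the norm.

The proof is by duality. We first describe the dual variables that we shall use.

\begin{lem}
\label{l:dual}
Let $D$ be a $(p,q)$ matrix with columns in $\W$, and put $d_j=D^Tw_j$. If $d_j=x_jc_j$ for all $j>k$, then for every $B$,
$$R(B)+2\langle D,B\rangle\geq R(\hat B_k)+\sum_{j\leq k}a_j\Big(2c_j^Td_j-\frac{|d_j|^2}{x_j}\Big).$$
\end{lem}

\begin{proof}
Projecting the columns of $B$ onto $\W$ does not increase the left side, so we may assume \eqref{e:coord}. By \eqref{e:R}, the left side is then
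$$\|Y\|^2+\sum_ja_j\left(x_j|\gamma_j|^2-2\gamma_j^T(x_jc_j-d_j)\right)\geq\|Y\|^2-\sum_j\frac{a_j}{x_j}|x_jc_j-d_j|^2.$$
The terms with $j>k$ vanish. Expand the others and use \eqref{e:Bk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The singular value decomposition of $\hat B_k$ gives a matrix $O$ with columns in $\W$ such that $\|O\|_{\op}\leq1$ and $\langle O,\hat B_k\rangle=\|\hat B_k\|_*$. Define a linear map $H:\R^q\to L^2((0,\infty),\R^q)$ by
$$Hv=v\ \text{ on }(0,\tau^2),\qquad Hv=\frac\tau2\,J(Ov)\ \text{ on }(\tau^2,\infty).$$
Its squared operator norm is at most $\tau^2+\tau^2/4$. Let $D=J^*H$, where $J^*$ is the adjoint of $J$. Then $\|D\|_{\op}\leq\sqrt5\,\tau/2$, so
\begin{equation}
\label{e:DB}
2\langle D,B\rangle\leq\sqrt5\,\tau\|B\|_*.
\end{equation}
We have $d_j^Tv=\int_0^{x_j}c_j^THv$. For $j>k$, we have $x_j\leq\tau^2$, and so $d_j=x_jc_j$. Thus Lemma \ref{l:dual} applies.

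For $j\leq k$, define $o_j\in\R^q$ and $y_j\in\R$ by
$$o_j^Tv=\int_{\tau^2}^{x_j}c_j^TJ(Ov)\quad(v\in\R^q),\qquad y_j=\frac1\tau\int_0^{\tau^2}c_j^TJ(Oc_j).$$
Then $d_j=\tau^2c_j+\frac\tau2o_j$. By \eqref{e:J} and \eqref{e:Bk},
$$\|\hat B_k\|_*=\sum_{j\leq k}a_jw_j^TOc_j=\sum_{j\leq k}a_j\left(\tau y_j+c_j^To_j\right).$$
In view of Lemma \ref{l:dual} and \eqref{e:DB}, it suffices to show that $2c_j^Td_j-|d_j|^2/x_j\geq\tau(\tau y_j+c_j^To_j)$ for each $j\leq k$. We drop the index $j$. After expanding and dividing by $\tau^2$, this inequality reads
\begin{equation}
\label{e:goal}
y+\frac{\tau\,c^To}{x}+\frac{\tau^2}{x}+\frac{|o|^2}{4x}\leq2.
\end{equation}
Put $\zeta=1-\tau^2/x\in[0,1)$. The Cauchy--Schwarz inequality gives
$$|o|^2\leq\zeta x,\qquad y^2\leq\int_0^{\tau^2}|J(Oc)|^2,\qquad (c^To)^2\leq\zeta x\int_{\tau^2}^\infty|J(Oc)|^2.$$
The two integrals add up to $|Oc|^2\leq1$, so $(c^To)^2\leq\zeta x(1-y^2)$. Since $\tau^2\leq x$,
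$$y+\frac{\tau\,c^To}{x}\leq y+\sqrt{\zeta}\sqrt{1-y^2}\leq\sqrt{1+\zeta}\leq1+\frac\zeta2.$$
The left side of \eqref{e:goal} is therefore at most $(1+\zeta/2)+(1-\zeta)+\zeta/4\leq2$. This proves \eqref{e:main}. For $k\geq1$, taking $\tau=s_k$ gives \eqref{e:pareto}, which is trivial for $k=0$.
\end{proof}

\subsection{One response: comparison with ridge regression}

When $q=1$ we write $\hat\beta_k$ for $\hat B_k$. The trace norm is then the Euclidean norm, and the constant improves.

\begin{theorem}
\label{t:one}
Let $q=1$ and $1\leq k\leq K$. For every $\beta\in\R^p$,
\begin{equation}
\label{e:evi}
R(\hat\beta_k)+\frac{|\hat\beta_k-\beta|^2}{\rho_k}\leq R(\beta)+\frac{|\beta|^2}{\rho_k}.
\end{equation}
In particular, $R(\beta)\leq R(\hat\beta_k)$ implies $|\hat\beta_k|\leq2|\beta|$.
\end{theorem}

\begin{proof}
Take $D=\hat\beta_k/\rho_k$. By \eqref{e:flat}, $JD=1$ on $(0,x_k)$, so $d_j=x_jc_j$ for $j>k$. Lemmas \ref{l:dual} and \ref{l:other} give
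$$R(\beta)+\frac{2\hat\beta_k^T\beta}{\rho_k}\geq R(\hat\beta_k)+2D^T\hat\beta_k-D^TM_kD\geq R(\hat\beta_k)+\frac{|\hat\beta_k|^2}{\rho_k}.$$
This is \eqref{e:evi}. If $R(\beta)\leq R(\hat\beta_k)$, it gives $|\hat\beta_k-\beta|\leq|\beta|$.
\end{proof}

So the PLS estimator is at most twice as long as the ridge estimator with the same empirical risk. This gives a precise form to the observation of \cite{FF93}.

The closest earlier result is due to Yuan \cite{YUAN}. He proved that truncated conjugate gradients achieve at least half of the best decrease of $R$ available within a ball. At the iterates, this follows from \eqref{e:evi} applied to $\beta/2$: if $|\beta|\leq|\hat\beta_k|$, then $R(\hat\beta_k)\leq R(\beta/2)\leq\frac12(R(0)+R(\beta))$. For regression it is important that our factor bears on the norm and not on the fit, since half of the decrease of $R$ may be half of the signal.

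\subsection{Optimality of the constants}

\begin{prop}
The constant $\sqrt5$ in \eqref{e:main} and \eqref{e:pareto} cannot be lowered for any $q\geq2$. The constant $2$ in Theorem \ref{t:one} cannot be lowered.
\end{prop}

\begin{proof}
We first construct data on which the algorithm has a prescribed run. Choose $x_1>\dots>x_K>0$, numbers $a_j>0$, and vectors $c_j$ from the canonical basis $(e_l)$ of $\R^q$. The functions $w_j=\one_{(0,x_j)}c_j$ are linearly independent. Identify their span isometrically with $\R^K$, and define $A$ and $S$ by
$$w_i^TAw_j=\delta_{ij}\,x_j/a_j,\qquad S^Tw_j=x_jc_j.$$
Take $X=A^{1/2}$ and $Y=A^{-1/2}S$.

Suppose that the first $j-1$ weights are $w_1,\dots,w_{j-1}$. Then $(A\W_{j-1})^\perp$ is spanned by $w_j,\dots,w_K$. Comparing inner products with these vectors shows that $S_{j-1}e_l$ is the first $w_i$ with $i\geq j$ and $c_i=e_l$, or zero if there is none. The columns of $S_{j-1}$ are thus orthogonal, and the longest is $w_j$. By induction, SIMPLS returns the prescribed $x_j,a_j,c_j$, up to signs.

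For $q\geq2$, take $K=3$, a small $\epsilon>0$, and
$$(x_j,a_j,c_j)_{j=1,2,3}=(\epsilon^{-2},\epsilon,e_1),\quad(1,4,e_2),\quad(1-\epsilon,\epsilon^{-1},e_1).$$
Then $\|\hat B_2\|_*=1+4=5$. Fix $h>2$ and let $B=(\epsilon w_1+hw_3)e_1^T$. As $\epsilon\to0$,
$$R(\hat B_2)-R(B)=(1-\epsilon)(2h-\epsilon h^2)-4\to2h-4>0,\qquad\|B\|_*\to\sqrt{1+h^2}.$$
The ratio $5/\sqrt{1+h^2}$ tends to $\sqrt5$ as $h\downarrow2$.

For $q=1$, take $(x_1,a_1)=(1,1)$, $(x_2,a_2)=(1-\epsilon,\epsilon^{-1})$ and $\beta=hw_2$ with $h>1/2$. Then $|\hat\beta_1|=1$ and $|\beta|\leq h$, while $R(\beta)<R(\hat\beta_1)$ for small $\epsilon$.
\end{proof}

\section{Comparison with the gradient flow}
\label{s:flow}

Theorem \ref{t:main} takes no advantage of a signal that is concentrated on the large eigenvalues. To do so, we compare SIMPLS with the gradient flow
$$B(t)=\int_0^te^{-t'A}S\,dt',\qquad XB(t)=(I-e^{-tXX^T})Y,\qquad S-AB(t)=e^{-tA}S.$$
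For $q=1$, Hucker and Rei{\ss} \cite{HR} and Hucker, Rei{\ss} and Stark \cite{HRS} bound the error of interpolated conjugate gradients in terms of this flow. We take the idea of the comparison from them. Their proofs use an inequality of Nemirovskii \cite{NEM} on the residual polynomial up to its first zero. We use an energy estimate instead, which holds for every $q$.

The columns of $B(t)$ lie in $\W$ by Lemma \ref{l:basic}. Let $\gamma_j(t)$ be its coordinates.

\begin{prop}
\label{p:energy}
For all $t,\tau>0$ and every unit vector $v\in\R^q$,
$$\sum_{j=1}^Ka_j\min(x_j,\tau^2)\left(\gamma_j(t)^Tv\right)^2\leq t\tau^2,\qquad\int_0^{\tau^2}\left|J(B(t)v)-tv\right|^2\leq t^2\tau^2.$$
\end{prop}

\begin{proof}
Write $g_j=\gamma_j(t)^Tv$ and let $\mathcal E(t)$ be the sum above. A dot denotes the derivative in $t$, and a prime the derivative in $x$. Set
$$f=e^{-tA}Sv=\sum_ja_j\dot g_jw_j,\qquad\varphi_t=v-Jf,\qquad g(x)=\frac1x\int_0^x\varphi_t.$$
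Then $\varphi_t=g+xg'$, and $g(x)\to v$ as $x\to\infty$. By \eqref{e:J} and \eqref{e:coord},
\begin{equation}
\label{e:gj}
g_j=\frac{w_j^T(Sv-f)}{x_j}=c_j^Tv-\frac{w_j^Tf}{x_j}=c_j^Tg(x_j).
\end{equation}
The function $G(x)=\min(x,\tau^2)g(x)$ is absolutely continuous and vanishes at $0$. Its derivative is $\varphi_t$ on $(0,\tau^2)$ and $\tau^2g'$ on $(\tau^2,\infty)$. Hence
\begin{align*}
\tfrac12\dot{\mathcal E}&=\sum_ja_j\dot g_j\,c_j^TG(x_j)=\int_0^\infty(Jf)^TG'\\
&=\int_0^{\tau^2}(v-\varphi_t)^T\varphi_t+\tau^2\int_{\tau^2}^\infty(v-g-xg')^Tg'\\
&\leq\tau^2v^Tg(\tau^2)-\int_0^{\tau^2}|\varphi_t|^2+\frac{\tau^2}2|v-g(\tau^2)|^2\\
&=\frac{\tau^2}2+\frac{\tau^2}2|g(\tau^2)|^2-\int_0^{\tau^2}|\varphi_t|^2.
\end{align*}
In the third line we dropped the term $-\tau^2\int x|g'|^2$. By the Cauchy--Schwarz inequality, $\tau^2|g(\tau^2)|^2\leq\int_0^{\tau^2}|\varphi_t|^2$. Since $\mathcal E(0)=0$, integration in $t$ gives
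$$\mathcal E(t)+\int_0^t\!\int_0^{\tau^2}|\varphi_{t'}(x)|^2\,dx\,dt'\leq t\tau^2.$$
This contains the first claim. The second follows from $tv-J(B(t)v)=\int_0^t\varphi_{t'}\,dt'$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}
\label{t:flow}
Let $t,\tau>0$ satisfy $\tau\geq2\|e^{-tA}S\|_{\op}$, and let $k=k(\tau)$. Then
$$\rho_k\leq4t,\qquad\|X(\hat B_k-B(t))\|_{\op}^2\leq2t\tau^2,\qquad\|\hat B_k-B(t)\|_{\op}^2\leq20\,t^2\tau^2.$$
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, with $M_0=0$. We have $|f|\leq\tau/2$, so $f^TM_kf\leq\rho_k\tau^2/4$. Since $x_j\geq\tau^2$ for $j\leq k$, Equation \eqref{e:gj} and Proposition \ref{p:energy} give
$$\tau\,(v^TP_kv)^{1/2}\leq\Big(\sum_{j\leq k}a_j\tau^2g_j^2\Big)^{1/2}+(f^TM_kf)^{1/2}\leq\tau\sqrt t+\frac\tau2\sqrt{\rho_k}.$$
Maximizing over $v$ gives $\rho_k\leq4t$.

Next, let $z=(B(t)-\hat B_k)v$. By \eqref{e:gj}, $z=-M_kf+\sum_{j>k}a_jg_jw_j$. Therefore
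$$|Xz|^2=f^TM_kf+\sum_{j>k}a_jx_jg_j^2\leq2t\tau^2.$$
On $(\tau^2,\infty)$ we have $Jz=-JM_kf$, whose $L^2$ norm is at most $\rho_k|f|\leq2t\tau$. On $(0,\tau^2)$ we have $Jz=(J(B(t)v)-tv)+(tI-P_k)v$, whose $L^2$ norm there is at most $t\tau+3t\tau$. Hence $|z|^2\leq(4+16)t^2\tau^2$.
\end{proof}

\section{Mean square error}
\label{s:mse}

We now study the loss
$$\ell_k=\|X(\hat B_k-B^*)\|^2=b_k^2+\|\Pi_kE\|^2,\qquad\text{where }b_k=\|(I-\Pi_k)F\|.$$
As explained in \cite[Section 7]{BGL}, the difficulty is that $\Pi_k$ depends on $E$. Theorem \ref{t:main} avoids it. Substituting $Y=F+E$ in \eqref{e:main} gives, for $k=k(\tau)$ and every $B$,
\begin{equation}
\label{e:basic}
\ell_k+\tau\|\hat B_k\|_*\leq\|X(B-B^*)\|^2+\sqrt5\,\tau\|B\|_*+2\langle E,X(\hat B_k-B)\rangle.
\end{equation}
The last term is at most $2\|X^TE\|_{\op}(\|\hat B_k\|_*+\|B\|_*)$, which proves the following.

\begin{corollary}
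For any noise $E$ and any $\tau>0$ with $\tau\geq2\|X^TE\|_{\op}$,
$$\ell_{k(\tau)}\leq\min_B\left\{\|X(B-B^*)\|^2+(1+\sqrt5)\,\tau\|B\|_*\right\}.$$
\end{corollary}

This has the same form, with leading constant one, as the assumption-free bound of Koltchinskii, Lounici and Tsybakov \cite{KLT} for trace norm penalization.

\subsection{Main result}

From now on, the entries of $E$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. We select the number of components by a criterion of Mallows' type:
\begin{equation}
\label{e:select}
\hat k\in\operatorname*{argmin}_{0\leq k\leq K}\left\{R(\hat B_k)+40\,\sigma^2\Delta(T_k)\right\},\qquad\Delta(T)=\min_{0\leq m\leq d}\left(qm+T\Lambda_m\right).
\end{equation}
The quantity $T_k=\sum_{j\leq k}|w_j|^2/|Xw_j|^2$ is read off the output of the algorithm. We have not tried to optimize the factor $40$.

\begin{theorem}
\label{t:oracle}
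There is a universal constant $C$ such that the following bounds hold for every $X$, $B^*$, $q$, $\sigma$ and every $0\leq m\leq d$.
\begin{enumerate}
\item For every $t>0$ and every orthogonal projector $V$ of $\R^q$,
$$\EE\,\ell_{\hat k}\leq C\left\{\|F(I-V)\|^2+\|e^{-tXX^T}FV\|^2+\sigma^2\rank(V)\,t\Lambda_m+\sigma^2q(m+1)\right\}.$$
\item For every $(p,q)$ matrix $B$,
$$\EE\,\ell_{\hat k}\leq C\left\{\|X(B-B^*)\|^2+\sigma\sqrt{\Lambda_m}\,\|B\|_*+\sigma^2q(m+1)\right\}.$$
\end{enumerate}
\end{theorem}

In the first bound, each of the first $m$ eigendirections costs $q$ parameters. The cost of the remaining ones is proportional to the rank of $V$, that is, to the number of combinations of responses that carry signal. The estimator does not know $m$, $t$, $V$ or $B$.

\begin{corollary}
\label{c:two}
Let $\mathcal N(t)=\sum_i\min(1,t\lambda_i)$. With a universal constant $C$,
\begin{equation}
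\label{e:ridge}
\EE\,\ell_{\hat k}\leq C\inf_{t>0}\left\{\|e^{-tXX^T}F\|^2+\sigma^2q\,(1+\mathcal N(t))\right\}.
\end{equation}
If moreover $\rank B^*\leq r$ with $r\geq1$, then
\begin{equation}
\label{e:rrr}
\EE\,\ell_{\hat k}\leq C\,\frac{\lambda_1}{\lambda_d}\,\sigma^2r(d+q)\log\left(e+\|F\|^2/\sigma^2\right).
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{e:ridge}, take $m=\#\{i:t\lambda_i>1\}\leq\mathcal N(t)$, and let $V$ project onto the row space of $U_mF$. Then $\rank V\leq\min(q,m)$ and $t\Lambda_m\leq\mathcal N(t)+q$, so $\rank(V)\,t\Lambda_m\leq2q\,\mathcal N(t)$. Since $U_mF(I-V)=0$, we also have $\|F(I-V)\|\leq e\,\|e^{-tXX^T}F(I-V)\|$.

For \eqref{e:rrr}, take $m=0$ and $t=\log(e+\|F\|^2/\sigma^2)/\lambda_d$, and let $V$ project onto the row space of $F$. Then $\|e^{-tXX^T}F\|^2\leq\sigma^2$ and $\Lambda_0\leq\lambda_1(d+q)$.
\end{proof}

Ridge regression with penalty $1/t$ has risk
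$$\|(I+tXX^T)^{-1}F\|^2+\sigma^2q\sum_i\Big(\frac{t\lambda_i}{1+t\lambda_i}\Big)^2.$$
Suppose that $\sum_{i\geq m}\lambda_i\leq\kappa\,m\lambda_m$ for all $m\geq1$, as when $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. Then $\mathcal N(t)\leq(1+\kappa)(1+\#\{i:t\lambda_i>1\})$. So \eqref{e:ridge} is at most a constant multiple of the best ridge risk plus $\sigma^2q$, and the constant depends only on $\kappa$. For a well-conditioned design, \eqref{e:rrr} is the rate $\sigma^2r(d+q)$ of reduced rank regression \cite{BSW} up to a logarithm, whereas least squares has risk $\sigma^2dq$.

For $q=1$, a bound like \eqref{e:ridge} is due to Hucker and Rei{\ss} \cite{HR}, at an oracle time on the interpolated path. Their data-driven rule is sequential and adds a term of order $\sigma^2\sqrt d$. The rule \eqref{e:select} avoids this term, but it is not sequential and it uses the eigenvalues of the design.

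\subsection{Proof of Theorem \ref{t:oracle}}

We use two standard facts about a matrix $G$ with $q$ columns and independent $N(0,1)$ entries. First, $\EE\|LG\|_{\op}\leq\|L\|+\sqrt q\,\|L\|_{\op}$ for any fixed matrix $L$ (Gordon's inequality, see \cite[Proposition 10.1]{HMT}). Second, a $1$-Lipschitz function of $G$ has variance at most $1$, and exceeds its mean by more than $z\geq0$ with probability at most $e^{-z^2/2}$ \cite{BLM}. Thus
\begin{equation}
\label{e:mom}
\EE\,\xi_m^2=\sigma^2qm,\qquad\EE\,\eta_m\leq\sigma\sqrt{2\Lambda_m},\qquad\EE\,\eta_m^2\leq3\sigma^2\Lambda_m.
\end{equation}
Moreover, by Lemma \ref{l:other}, for all $k$ and $m$,
\begin{equation}
\label{e:noise}
\|\Pi_kE\|\leq\xi_m+\eta_m\sqrt{T_k}.
\end{equation}
Write $\pen_k=40\sigma^2\Delta(T_k)$. We first show that the penalty dominates the fitted noise.

\begin{lem}
\label{l:pen}
There is a random variable $\Omega\geq0$ with $\EE\,\Omega\leq30\sigma^2q$ such that $\|\Pi_kE\|^2\leq\frac14\pen_k+\Omega$ for all $k$.
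\end{lem}

\begin{proof}
The function $\Delta$ is continuous and non-decreasing. It vanishes at $0$ and equals $qd$ for large $T$. For an integer $1\leq l<d$, let $T$ be the largest solution of $\Delta(T)=ql$, and let $m$ attain the minimum in $\Delta(T)$. Set $Z_l=\xi_m+\eta_m\sqrt T$. Also set $Z_d=\xi_d$. By \eqref{e:noise}, $\|\Pi_kE\|\leq Z_l$ whenever $\Delta(T_k)\leq ql$.

For $l<d$ we have $m\leq l<d$, and comparing $m$ with $m+1$ gives $T\lambda_{m+1}\leq T(\Lambda_m-\Lambda_{m+1})\leq q$. The variables $\xi_m$ and $\eta_m$ depend on orthogonal parts of $E$. So $Z_l$ is a Lipschitz function of $E$ with constant $(1+T\lambda_{m+1})^{1/2}\leq\sqrt{2q}$. By \eqref{e:mom}, $\EE Z_l\leq\sigma\sqrt{3ql}$. Both bounds also hold for $l=d$.

Hence $Z_l\leq\sigma(\sqrt{3ql}+\sqrt{2q}\,z_l)$, where $z_l\geq0$ and $\mathbb P(z_l>z)\leq e^{-z^2/2}$. Put $\omega=\sum_l(z_l^2-l)_+$. Then $\EE\,\omega\leq\sum_{l\geq1}2e^{-l/2}<4$, and
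$$Z_l^2\leq5\sigma^2q(l+z_l^2)\leq5\sigma^2q(2l+\omega).$$
Take $l=\max(1,\lceil\Delta(T_k)/q\rceil)$, so that $ql\leq\Delta(T_k)+q$. The lemma follows with $\Omega=5\sigma^2q(2+\omega)$.
\end{proof}

\begin{lem}
\label{l:select}
For all $k$ and $m$, $\ \ell_{\hat k}\leq2b_k^2+100\,\sigma^2(qm+T_k\Lambda_m)+2\Omega$.
\end{lem}

\begin{proof}
If $\hat k\leq k$, then $\|X(\hat B_k-\hat B_{\hat k})\|^2=R(\hat B_{\hat k})-R(\hat B_k)\leq\pen_k$. By Lemma \ref{l:pen},
$$\ell_{\hat k}\leq2\ell_k+2\pen_k\leq2b_k^2+\tfrac52\pen_k+2\Omega.$$
If $\hat k>k$, then
$$\pen_{\hat k}-\pen_k\leq\|(\Pi_{\hat k}-\Pi_k)Y\|^2\leq2b_k^2+2\|\Pi_{\hat k}E\|^2\leq2b_k^2+\tfrac12\pen_{\hat k}+2\Omega.$$
So $\ell_{\hat k}\leq b_k^2+\frac14\pen_{\hat k}+\Omega\leq2b_k^2+\frac12\pen_k+2\Omega$. In both cases we conclude with $\Delta(T_k)\leq qm+T_k\Lambda_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
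Lemma \ref{l:select} holds for each realization of $E$, so we may apply it with a random $k$. If $m=d$, take $k=K$. Then $\Lambda_d=0$ and $b_K^2\leq\ell_K=\xi_d^2$, which proves both bounds. If $m<d$, take
$$\tau=2\eta_m+\sigma\sqrt{\Lambda_m},\qquad k=k(\tau).$$
By \eqref{e:mom}, $\EE\,\tau^2\leq20\sigma^2\Lambda_m$. It remains to bound the expectations of $b_k^2$ and $\sigma^2\Lambda_mT_k$.

1. Let $\tilde B=B(t)V$, whose coordinates are $\tilde\gamma_j=V\gamma_j(t)$. Summing Proposition \ref{p:energy} over an orthonormal basis of the range of $V$ gives
$$\mathcal E:=\sum_ja_j\min(x_j,\tau^2)|\tilde\gamma_j|^2\leq\rank(V)\,t\tau^2.$$
Let $b=\|X\tilde B-F\|$. Since $\|(I-\Pi_k)X\tilde B\|^2=\sum_{j>k}a_jx_j|\tilde\gamma_j|^2\leq\mathcal E$, we have $b_k\leq b+\sqrt{\mathcal E}$. Next, we use $|c_j|=1$, the bound $x_j\geq\tau^2$ for $j\leq k$, and \eqref{e:noise}:
\begin{align*}
\tau\sqrt{T_k}&\leq\Big(\sum_{j\leq k}a_j\tau^2|\tilde\gamma_j|^2\Big)^{1/2}+\Big(\sum_{j\leq k}a_jx_j|c_j-\tilde\gamma_j|^2\Big)^{1/2}\\
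&\leq\sqrt{\mathcal E}+\|\Pi_k(Y-X\tilde B)\|\ \leq\ \sqrt{\mathcal E}+b+\xi_m+\frac\tau2\sqrt{T_k}.
\end{align*}
Hence $\sigma^2\Lambda_mT_k\leq\tau^2T_k\leq4(\sqrt{\mathcal E}+b+\xi_m)^2$. Finally, $\tilde B$ is linear in $Y$, and
$$\EE\,b^2=\|F(I-V)\|^2+\|e^{-tXX^T}FV\|^2+\sigma^2\rank(V)\sum_i(1-e^{-t\lambda_i})^2.$$
The last sum is at most $m+t\Lambda_m$, and $\rank V\leq q$. This proves the first bound.

2. Now let $b=\|X(B-B^*)\|$. Splitting $E$ into $U_mE$ and $(I-U_m)E$ gives
$$2\langle E,X(\hat B_k-B)\rangle\leq2\xi_m(\sqrt{\ell_k}+b)+2\eta_m(\|\hat B_k\|_*+\|B\|_*).$$
The first term on the right is at most $\ell_k/2+b^2+3\xi_m^2$. So \eqref{e:basic} yields
$$\tfrac12\ell_k+\sigma\sqrt{\Lambda_m}\,\|\hat B_k\|_*\leq2b^2+(1+\sqrt5)\tau\|B\|_*+3\xi_m^2.$$
We have $b_k^2\leq\ell_k$, and $\|\hat B_k\|_*\geq\tau T_k\geq\sigma\sqrt{\Lambda_m}\,T_k$ by Lemma \ref{l:other}. Taking expectations proves the second bound.
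\end{proof}

\subsection{The exact gain from pooling the responses}

Let $\lambda_i=i^{-\alpha}$ for $1\leq i\leq d$, with $\alpha>1$. For $\nu\geq0$ and $1\leq r\leq q$, consider the class
$$\mathcal B_r=\left\{A^\nu G:\ \|G\|\leq1,\ \rank G\leq r\right\},$$
and put
$$\theta=\alpha(2\nu+1),\qquad q_{\rm eff}=r^{1/\alpha}q^{1-1/\alpha},\qquad N=(\sigma^2q_{\rm eff})^{-1/(\theta+1)},\qquad M=(r/q)^{1/\alpha}N.$$

\begin{theorem}
\label{t:rate}
There are constants $c,C,C_0>0$, depending only on $\alpha$ and $\nu$, such that if $M\geq C_0q$ and $d\geq C_0N$, then
$$c\,(\sigma^2q_{\rm eff})^{\frac\theta{\theta+1}}\leq\sup_{B^*\in\mathcal B_r}\EE\min_k\ell_k\leq\sup_{B^*\in\mathcal B_r}\EE\,\ell_{\hat k}\leq C\,(\sigma^2q_{\rm eff})^{\frac\theta{\theta+1}}.$$
\end{theorem}

The two conditions say that the noise is small enough and that the design has enough eigenvalues. The lower bound applies to every way of choosing the number of components.

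\begin{proof}
We shall use the identities $\sigma^2qM=N^{-\theta}=(\sigma^2q_{\rm eff})^{\theta/(\theta+1)}$ and $rN^\alpha=qM^\alpha$. Let $m=\lceil M\rceil$, so that $r\leq q\leq M\leq m\leq2M\leq2N$. The sign $\lesssim$ hides constants that depend only on $\alpha$ and $\nu$.

\emph{Upper bound.} Apply the first bound of Theorem \ref{t:oracle} with $t=N^\alpha$ and with $V$ the projector onto the row space of $F$. We have
$$\|e^{-tXX^T}F\|^2\leq\sup_{\lambda>0}\lambda^{2\nu+1}e^{-2t\lambda}\lesssim N^{-\theta}.$$
Since $q\leq M$, we also have $\Lambda_m\lesssim M^{1-\alpha}$. Hence $rt\Lambda_m+q(m+1)\lesssim qM$.

\emph{Lower bound.} We construct a signal that SIMPLS reaches only after it has fitted an amount of noise of order $\sigma^2qm$. Let $\tau=\frac\sigma4\sqrt{m\lambda_m}$ and $t=C_1m^\alpha$, with $C_1\geq1$. By Gordon's inequality and $\mathcal N(t)\lesssim t^{1/\alpha}$,
$$\EE\|e^{-tA}X^TE\|_{\op}\leq\frac{\sigma}{\sqrt t}\left(\sqrt{\mathcal N(t)}+\sqrt q\right)\lesssim C_1^{(1/\alpha-1)/2}\,\tau.$$
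Fix $C_1$ so that this is at most $\tau/16$. For $C_0\geq15$, the inequalities of Markov and Chebyshev show that the event
\begin{equation}
\label{e:event}
\|e^{-tA}X^TE\|_{\op}\leq\frac\tau4,\qquad\xi_m\geq\frac\sigma2\sqrt{qm}
\end{equation}
has probability at least $1/2$.

Let $C_2=2(8C_1)^{1/\alpha}$ and $i_0=\lceil C_2N\rceil$. Then $i_0\geq m$ and $4t\lambda_{i_0}\leq1/2$. If $C_0\geq C_2+2$, we also have $i_0+r\leq(C_2+2)N\leq d$. Take
$$F=\delta\sqrt{N^{-\theta}/r}\ \sum_{l=1}^ru_{i_0+l}\,e_l^T.$$
Then $\|F\|^2=\delta^2\sigma^2qM$ and $\|X^TF\|_{\op}^2\leq\delta^2\sigma^2M^{1-\alpha}$. Also $F=XA^\nu G$ for a matrix $G$ of rank $r$ with $\|G\|^2\leq\delta^2(C_2+2)^\theta$. We can thus fix $\delta\in(0,1/8]$, depending only on $\alpha$ and $\nu$, so that $B^*=A^\nu G\in\mathcal B_r$ and $\|X^TF\|_{\op}\leq\tau/4$. We now work on the event \eqref{e:event}, where $\|e^{-tA}S\|_{\op}\leq\tau/2$.

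Suppose first that $k\leq k(\tau)$. Theorem \ref{t:flow} gives $\rho_k\leq\rho_{k(\tau)}\leq4t$. By Lemma \ref{l:other}, $\|\Pi_kF\|^2\leq4t\lambda_{i_0}\|F\|^2\leq\|F\|^2/2$. Hence $\ell_k\geq\delta^2N^{-\theta}/2$.

Suppose now that $k>k(\tau)$. Let $B^\circ$ have coordinates $(1-\tau^2/x_j)_+\,c_j$. By \eqref{e:R}, $\|XB^\circ\|\leq\|X\hat B_k\|$. The matrix $D=X^T(Y-XB^\circ)$ has columns in $\W$ and satisfies $D^Tw_j=\min(x_j,\tau^2)c_j$. So $Dv=J^*(\one_{(0,\tau^2)}v)$, and $\|D\|_{\op}\leq\tau$. It follows that
$$\|U_m(Y-XB^\circ)\|\leq\frac{\|D\|}{\sqrt{\lambda_m}}\leq\frac{\sqrt q\,\tau}{\sqrt{\lambda_m}}=\frac\sigma4\sqrt{qm}.$$
Since $\|U_mY\|=\xi_m$, we get $\|X\hat B_k\|\geq\frac\sigma4\sqrt{qm}$. As $\|F\|\leq\frac\sigma8\sqrt{qm}$, we conclude that $\ell_k\geq\sigma^2qm/64\geq N^{-\theta}/64$.
\end{proof}

For comparison, take any linear method whose filter factors $f(\lambda)\in[0,1]$ are non-decreasing in $\lambda$, such as ridge regression, principal components regression or the gradient flow. Consider the rank one signal $F=i^{-\theta/2}u_i(1,\dots,1)/\sqrt q$, with $i=\lceil(\sigma^2q)^{-1/(\theta+1)}\rceil$. Each response contributes at least $(1-f(\lambda_i))^2i^{-\theta}/q+\sigma^2if(\lambda_i)^2$ to the risk. The total is therefore at least of order $(\sigma^2q)^{\theta/(\theta+1)}$, even if each response gets its best deterministic tuning.

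So these methods pay for $q$ responses, while SIMPLS pays for $r^{1/\alpha}q^{1-1/\alpha}$. An estimator that knew the row space of $B^*$ would pay for $r$. The gain of SIMPLS is unbounded as $q/r$ grows, and it is largest when the eigenvalues decay slowly.

\section{Conclusion}

Representing the weights as step functions gives a common framework for PLS with one or several responses. It shows that SIMPLS solves the trace norm regression problem within the optimal factor $\sqrt5$, and that PLS with one response solves the ridge problem within the optimal factor $2$. It also gives risk bounds whose constants do not depend on the number of responses, and it determines how much SIMPLS gains from a low rank. The key identity of Lemma \ref{l:basic} uses the deflation rule of SIMPLS, so for $q\geq2$ our results do not cover the NIPALS form of PLS. The selection rule \eqref{e:select} assumes Gaussian noise of known level.

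\end{document}
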